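# Transformers Learn to Use Task Descriptors from Almost Every Initialization When $d\lesssim n\lesssim d^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Ge (2025) proved that gradient flow trains a linear self-attention layer to a global minimum for in-context linear regression with task descriptors. Their theorem needs a small, exactly balanced initialization in which several blocks are zero. We remove every one of these conditions. For dimension $d$, $n$ in-context examples, and any input covariance with eigenvalues of constant order, gradient flow converges exponentially fast to a global minimum from almost every initialization whenever $Cd\le n\le d^3/C$. Both ends of this range are optimal up to constants. For every $n\ge Cd$ and large $d$, almost every trajectory reaches loss $O(1+d^2/n)$, whereas a layer without descriptors has loss $\Omega(d)$. We also compute the optimal weights for every covariance and every $n$.

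## 1 Introduction

A prompt for a language model often combines a description of the task with a few solved examples (Brown et al., 2020). Linear regression has become a standard setting for studying how Transformers learn from such examples (Garg et al., 2022). In this setting the best single linear self-attention (LSA) layer performs a step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2023), and gradient flow finds that layer from a suitable starting point (Zhang et al., 2024).

Huang & Ge (2025) added descriptions to this model. Each task has its own input mean, which the prompt reveals. Their main theorem shows that gradient flow finds an optimal way to use this descriptor, and it gives the optimal weights when the covariance is the identity or $n=\infty$.

Their initialization lies in an invariant subspace on which the loss is a convex function of the product of one scalar and one matrix. An ordinary random initialization lies outside this subspace with probability one. We ask whether the theorem survives when all weights are initialized at random, at an arbitrary scale.

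### 1.1 Our Results

We keep the data distribution, embedding, architecture and loss of Huang & Ge. As a warm up, we show that their initialization works at every scale, with an exponential rate. We also give the limit for all covariances and all $n\ge1$ (Theorem 3.1).

Our main result drops their initialization assumption altogether. When $Cd\le n\le d^3/C$, every critical point is a global minimum or a strict saddle, and almost every trajectory converges to a global minimum (Theorem 4.1). For longer prompts, almost every trajectory ends within $O(1)$ of the optimal loss.

Finally, we show that neither end of the range can be improved by more than a constant factor (Theorem 4.2). An open set of initializations fails when $n\gg d^3$, for every covariance in our class. An open set also fails when $1\ll n\ll d$, for example with covariance $2I$.

### 1.2 Related Works

**Training linear attention.** The closest results are Theorems 3.1 and 4.1 of Huang & Ge (2025), which build on Zhang et al. (2024). Zhang et al. (2025) describe the training dynamics with several heads. All three works initialize the off-diagonal value and key-query blocks at zero, where they stay. Symmetry in the regression vector shows that these blocks are unnecessary at the optimum (Ahn et al., 2023; Mahankali et al., 2023), but it does not show that training removes them. We use the same symmetry. From Huang & Ge we take the centered coordinates and the strict convexity of the loss in the product variable. From Zhang et al. (2024) we take the use of the balancing invariant.

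**Task descriptors.** Nguyen et al. (2026) model a description as a prior on the regression vector and measure its value in examples. Their theorems concern Bayes-optimal prediction rather than training.

**Other landscape results.** Zhou et al. (2025) exclude spurious local minima for linear attention on autoregressive data when the number of heads is at least the token dimension. A single head imposes a rank-one constraint, so that argument does not apply here. Ge et al. (2017) analyze low-rank problems under near-isometry conditions, which we do not assume. To pass from the landscape to trajectories we use the theorems of Łojasiewicz (1984) and Lee et al. (2019).

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Inner products are written $\langle\cdot,\cdot\rangle$. Subscripts $1,2$ denote the two halves of a vector in $\mathbb R^{2d}$ or of a $d\times2d$ matrix. Whenever we use $\lesssim$, $\asymp$ or $O(\cdot)$, we assume that the covariance $\Lambda$ satisfies
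$$\kappa^{-1}I\preceq\Lambda\preceq\kappa I, \tag{1}$$
and the hidden constants depend only on $\kappa$.

### 2.1 Mean-varying Linear Regression

Fix $\Lambda\succ0$, and put $R=\Lambda^{1/2}$ and $\tau=\operatorname{tr}\Lambda$. Draw $\mu,w,g_0,\dots,g_n$ independently from $\mathcal N(0,I_d)$. Let $x_i=\mu+Rg_i$ and $y_i=w^\top x_i$. The context tokens are $E_i=(\mu,x_i,y_i)$ for $1\le i\le n$, and the query token is $E_0=(\mu,x_0,0)$. The vector $\mu$ is the task descriptor.

### 2.2 Training Details

**Model and loss.** The weights are $W=(W^{KQ},W^{PV})$. Write the last row of $W^{PV}$ as $(\tilde p^\top,u)$, and the first $2d$ columns of $W^{KQ}$ as $\binom{\tilde U}{\tilde r^\top}$. Here $\tilde p,\tilde r\in\mathbb R^{2d}$ and $\tilde U\in\mathbb R^{2d\times2d}$. The prediction, loss and gradient flow are
$$\hat y=\frac1n\sum_{i=1}^n\big((\tilde p^\top,u)E_i\big)\,E_i^\top W^{KQ}E_0,\qquad L(W)=\tfrac12\|\hat y-y_0\|^2,\qquad \dot W=-\nabla L(W).$$
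Let $L_*=\min L$. The remaining entries of $W$, and the skew-symmetric part of the upper-left $d\times d$ block of $\tilde U$, do not affect $\hat y$ and do not move. We discard them. Exponential convergence means $|W(t)-W_\infty|\le ae^{-bt}$, where $a,b>0$ may depend on the problem and on $W(0)$. Except in Theorem 3.1, $n$ is finite.

**The earlier initialization.** Call $W(0)$ *structured* if $\tilde p=\tilde r=0$, the four $d\times d$ blocks of $\tilde U$ are positive semidefinite, and $u=|\tilde U|>0$. This is Assumption 2.1 of Huang & Ge. Their theorems also require $u(0)$ to be small.

### 2.3 Splitting the Loss by Parity

Let $\xi_i=(\mu,g_i)$, $q=\xi_0$, $J=(I,R)$ and $T=\begin{pmatrix}I&0\\I&R\end{pmatrix}$. Set
$$p=(\alpha,\beta)=T^\top\tilde p,\qquad r=T^\top\tilde r,\qquad U=T^\top\tilde UT.$$
The flow always runs in the original coordinates. This invertible linear change preserves critical points and positive semidefiniteness of the Hessian, and it gives
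$$\hat y=\frac1n\sum_{i=1}^n(p^\top\xi_i+uy_i)(\xi_i^\top Uq+y_i\,r^\top q). \tag{2}$$
The parts of $\hat y-y_0$ that are odd and even in $w$ are orthogonal. Hence
$$L=F(M)+\tfrac12\|Z\|^2,\qquad M=uU+pr^\top,\qquad Z=\underbrace{Z_p(U)}_{Z_0}+\underbrace{u\,s\,r^\top q}_{Z_1}, \tag{3}$$
where
$$F(M)=\frac12\mathbb E\Big|\frac1n\sum_{i=1}^n x_i\xi_i^\top Mq-x_0\Big|^2,\quad Z_p(X)=\frac1n\sum_{i=1}^n(p^\top\xi_i)(\xi_i^\top Xq),\quad s=\frac1n\sum_{i=1}^n y_i^2.$$
The rescaling $(p,u,U,r)\mapsto(ap,au,U/a,r/a)$, $a\neq0$, leaves $M$, $Z$ and $L$ unchanged.

## 3 Warm Up: Structured Initialization of Any Size

### 3.1 Main results

Put
$$\theta=1+\tfrac1n,\quad c_1=d+4+\tfrac\tau n,\quad c_2=d+2+\tfrac\tau n,\quad \eta_1=\tfrac{d+2+\tau}n,\quad\eta_2=\tfrac{d+\tau}n,$$
$$H=\theta\Lambda(\theta\Lambda+\eta_1I)^{-1},\qquad S=(c_1I-2\theta H)^{-1},\qquad \bar m_*=\frac{\operatorname{tr}(S(I-H))}{1-\theta\operatorname{tr}(SH)}.$$
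Define $M_*=\begin{pmatrix}A_1^*&A_2^*\\B_1^*&B_2^*\end{pmatrix}$ by
$$\begin{aligned}A_1^*&=S(I-H+\theta\bar m_*H),& A_2^*&=R(I-\theta B_2^*)/c_2,\\ B_1^*&=(\theta\Lambda+\eta_1I)^{-1}R\big((1-\theta\bar m_*)I-2\theta A_1^*\big),& B_2^*&=\Lambda\Big(\theta\Lambda+\frac{c_2\eta_2}{c_2-\theta}I\Big)^{-1}.\end{aligned}$$
Let $\tilde M_*=T^{-\top}M_*T^{-1}$.

**Theorem 3.1.** *Let $d\ge1$, $\Lambda\succ0$ and $1\le n\le\infty$, where $n=\infty$ refers to the limiting loss.*

1. *All weights with $\tilde p=\tilde r=0$ and $u\tilde U=\tilde M_*$ are global minimizers. If $d\ge2$ and $n<\infty$, there are no others.*
2. *From every structured initialization, gradient flow converges exponentially fast to the one with $u=|\tilde M_*|^{1/2}$.*

At $n=\infty$ the formula gives $\tilde M_*=\begin{pmatrix}0&-\Lambda^{-1}\\0&\Lambda^{-1}\end{pmatrix}$. This is the mean-subtracting solution of Huang & Ge.

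### 3.2 Proof sketch for Theorem 3.1

The function $F$ is a strictly convex quadratic, and $M_*$ solves its normal equations. When $p=r=0$, the only obstacle to convergence is that $u$ might approach zero. Earlier proofs prevent this by making the initial loss smaller than $L(0)$, which is why they need a small scale. We instead follow one coordinate of $\tilde U$ in an eigenbasis of the Hessian and show that it stays bounded away from zero. Details are in Appendix A.2.

## 4 Convergence from Almost Every Initialization

### 4.1 Main results

**Theorem 4.1 (Main theorem).** *For every $\kappa\ge1$ there is a constant $C$ with the following property. Assume (1), $d\ge C$ and $n\ge Cd$. For Lebesgue-almost every $W(0)$, gradient flow converges to a limit $W_\infty$, and:*

1. *If $n\le d^3/C$, then $W_\infty$ is one of the global minimizers in Theorem 3.1, and the convergence is exponential.*
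2. *With no upper bound on $n$, we have $L(W_\infty)\le L_*+C$.*

In particular, the conclusions hold with probability one for independent Gaussian weights of any positive variance. The next theorem shows that the range in part 1 is optimal.

**Theorem 4.2 (Both thresholds are sharp).** *For every $\kappa\ge1$ there is a constant $C'$ with the following property. Under (1), in each of the two cases below, there is a nonempty open set of initializations from which gradient flow converges to a point with loss strictly above $L_*$.*

1. *$d\ge2$ and $n\ge C'd^3$.*
2. *$\operatorname{tr}\Lambda\ge2d$ and $C'\le n\le d/C'$.*

**Corollary 4.3 (Descriptors help).** *Under the hypotheses of Theorem 4.1, almost every trajectory has $L(W_\infty)\lesssim1+d^2/n$. Every LSA layer whose tokens omit $\mu$ has loss $\gtrsim d$, for every $n$.*

### 4.2 Proof sketch for Theorem 4.1

A *second-order critical point* has zero gradient and positive semidefinite Hessian. The theorem rests on the following description of these points.

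**Proposition 4.4.** *Assume (1), and let $d$ and $n/d$ exceed a constant depending on $\kappa$. If a second-order critical point is not a global minimizer, then $n\gtrsim d^3$ and its loss is $O(1)$.*

**The cost of the extra blocks.** At such a point $p\neq0$, so we normalize $|p|=1$ and write $\rho=|r|$. Criticality forces $\|Z_0\|=\|Z_1\|\asymp\|Z\|$. Randomness in $w$ gives $\|Z_1\|\asymp|u|d\rho$. When $n\gg d$, we show that $uU$ must fit a constant fraction of the signal. Sampling noise then gives $\|Z_0\|\gtrsim\sqrt{d/n}/|u|$. Multiplying the two estimates eliminates $u$:
$$\|Z\|^2\gtrsim\rho\sqrt{d^3/n}.$$

**The benefit of the extra blocks.** Criticality also equates $\frac12\|Z\|^2$ with the first-order gain $-\langle\nabla F(M),pr^\top\rangle$. Most of the proof is devoted to showing that this gain is $O(\rho+1/d)$. The difficulty comes from the descriptor. It is shared by all tokens, so a single rank-one term can change $F$ by order $d$. Comparing cost and gain yields $n\gtrsim d^3$. See Appendix A.3.

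**The two ways to fail.** For very long prompts, $pr^\top$ can fit one direction while $uU$ fits the other $d-1$. For short prompts, the layer can settle near the predictor $\bar y\zeta^2/3$, where $\bar y$ is the average label and $\zeta$ is the component of $\mu$ along one direction. Appendix A.5 shows that a loss barrier separates each configuration from the global minimizers.

## 5 Conclusions

For mean-varying linear regression, global convergence needs no special initialization when $d\lesssim n\lesssim d^3$. Over the covariance class (1) with $\kappa\geq 2$, this range is optimal up to constants. We have not optimized the constants, and the main theorem applies only for large $d$. Our short-prompt counterexample does not cover $\Lambda=I$, so it remains open whether the lower bound on $n$ is needed in that case.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
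- T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
- S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.
- R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.
- R. Huang, R. Ge. Task descriptors help transformers learn linear models in-context. *ICLR*, 2025.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019. arXiv:1710.07406.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
- A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.
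- B. Nguyen, B. Jiang, L. Kong. Is a description worth a thousand demonstrations? Specificity and reliability of task descriptions in in-context learning. arXiv:2611.25560, 2026.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR* 25(49), 2024.
- Y. Zhang, A. Singh, P. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.
- Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why and when do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

## A Omitted proofs

### A.1 Basic computations

For a $2d\times2d$ matrix $X=\binom AB$, we have $\xi_i^\top Xq=m+g_i^\top Bq$, where
$$m=\mu^\top Aq=\mu^\top A_1\mu+\mu^\top A_2g_0.$$
We take $A_1$ symmetric and identify $X$ with the pair $(m_X,B_X)$. Unmarked $m,A,B$ belong to $M$. For any such quadratic form, put $\bar m=\mathbb Em=\operatorname{tr}A_1$ and $m^\circ=m-\bar m$. Gaussian moments give
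$$\|m^\circ\|^2=2|A_1|^2+|A_2|^2,\qquad N(m):=\mathbb E[m\,\mu q^\top]=\bar m(I,0)+N^\circ(m),\qquad N^\circ(m):=(2A_1,A_2).$$
In particular, $|N(m)|_{\rm op}\lesssim\|m\|$.

Write $\rho=|r|$ and $\alpha_0=(\alpha,0)\in\mathbb R^{2d}$. The matrix $pr^\top$ corresponds to $(f,\beta r^\top)$, where
$$f=(\alpha^\top\mu)(r^\top q),\qquad\bar f=\alpha^\top r_1,\qquad\|f^\circ\|^2=|\alpha|^2\rho^2+\bar f^2,\qquad N^\circ(f)=\alpha r^\top+r_1\alpha_0^\top. \tag{4}$$
Finally, define
$$\mathsf c\,m=c_1\mu^\top A_1\mu+c_2\mu^\top A_2g_0,\qquad D=\operatorname{diag}(\eta_1I,\eta_2I),\qquad K=RB-J+N(m).$$

**Lemma A.1 (Odd part).** *The function $F$ is strictly convex, also at $n=\infty$, and*
$$2F=\langle m,\mathsf c\,m\rangle+2\langle N(m),\theta RB-J\rangle+\langle B,\theta\Lambda B+BD\rangle-2\langle RJ,B\rangle+|J|^2, \tag{5}$$
$$2F\ge|K|^2+d\|m^\circ\|^2. \tag{6}$$
*If $m=0$, then $2F=|K|^2+O(d|B|^2/n)$. The derivative of $F$ at $M$ is $\mathcal G(X)=\langle\gamma,m_X\rangle+\langle G,B_X\rangle$, where*
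$$\gamma=\mathsf c\,m+\mu^\top(\theta RB-J)q,\qquad G=\theta\Lambda B+BD-RJ+\theta RN(m). \tag{7}$$

*Proof.* Given $q$, the vectors $x_i(m+g_i^\top Bq)$ are i.i.d. with mean $\mu m+RBq$. The trace of their covariance is
$$\mathcal V=(|\mu|^2+\tau)|Bq|^2+|RBq|^2+\tau m^2+2m\,\mu^\top RBq\ge0.$$
Thus $2F=\mathbb E|\mu m+(RB-J)q|^2+\mathbb E\mathcal V/n$. Substituting
$$\mathbb E|\mu|^2m^2=(d+4)(\bar m^2+2|A_1|^2)+(d+2)|A_2|^2,\qquad \mathbb E|\mu|^2|Bq|^2=(d+2)|B_1|^2+d|B_2|^2$$
gives (5), and differentiating gives (7). Since $|N(m)|^2=(d+4)\bar m^2+4|A_1|^2+|A_2|^2$, we also have
$$2F=|K|^2+2(d+2)|A_1|^2+(d+1)|A_2|^2+\mathbb E\mathcal V/n.$$
The remaining claims follow from this identity. ∎

Choose a unit vector $e$ with $\beta=|\beta|e$. Put $P=I-ee^\top$ and $D_\alpha=I+2\alpha_0\alpha_0^\top$. Let $\mathbb E_w$ denote averaging over $w$ alone.

**Lemma A.2 (Even part).**

(a) *$\|s\,r^\top q\|\lesssim d\rho$ and $\|Z\|^2\ge\|\mathbb E_wZ\|^2+2u^2d^2\rho^2$.*

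(b) *$\mathbb E[Z_1|q]=u(|\mu|^2+\tau)r^\top q$ and $\|\mathbb E_wZ_1-\mathbb E[Z_1|q]\|\lesssim|u|\rho\sqrt{d/n}$.*

(c) *$\mathbb E[Z_p(X)|q]=\alpha^\top\mu\,m_X+\beta^\top B_Xq$, and*
$$\|Z_p(X)\|+\sqrt n\,\|Z_p(X)-\mathbb E[Z_p(X)|q]\|\lesssim|p|(\|m_X\|+|B_X|).$$

(d) *The squared distance from $\alpha^\top\mu\,m_X$ to the linear functions of $q$ is $|\alpha|^2\|m_X^\circ\|^2+|N^\circ(m_X)^\top\alpha|^2$. Consequently,*
$$|N^\circ(m_U)^\top\alpha|\le\|\mathbb E_wZ\|+O(\sqrt d\,|u|\rho).$$

(e) *If $|p|=1$ and $B'=PB'$, then $\langle Z_p(X),Z_p(0,B')\rangle=\frac1n\langle B_XD_\alpha,B'\rangle$. Hence*
$$\|Z_p(0,B')\|^2\le3|B'|^2/n,\qquad\|Z_p(X)\|^2\ge|PB_X|^2/n.$$

*Proof.* We bound products by Hölder's inequality and Gaussian hypercontractivity, which states that $\|h\|_{L^4}\le3^{k/2}\|h\|$ for a polynomial $h$ of degree $k$.

(a) The first bound follows from $\|s\|_{L^4}\le\|y_1^2\|_{L^4}\lesssim d$. For the second, write $s=w^\top\hat\Lambda w$ with $\hat\Lambda=\frac1n\sum_{i\ge1} x_ix_i^\top$. Its variance over $w$ is $2|\hat\Lambda|^2$. Jensen's inequality gives $\mathbb E[|\hat\Lambda|^2\mid q]\ge|\mu\mu^\top+\Lambda|^2\ge|\mu|^4$. Finally, $\mathbb E|\mu|^4(r^\top q)^2\ge d^2\rho^2$.

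(b) Given $q$, $\mathbb E_ws$ is an average of $n$ i.i.d. variables with mean $|\mu|^2+\tau$ and variance $4\mu^\top\Lambda\mu+2|\Lambda|^2$.

(c) The summands of $Z_p(X)$ are i.i.d. given $q$, and $\|\xi_1^\top Xq\|^2=\|m_X\|^2+|B_X|^2$.

(d) Gaussian integration by parts gives
$$\|\alpha^\top\mu\,m_X^\circ\|^2=|\alpha|^2\|m_X^\circ\|^2+2|N^\circ(m_X)^\top\alpha|^2.$$
The projection of $\alpha^\top\mu\,m_X^\circ$ onto linear functions is $\alpha^\top N^\circ(m_X)q$, which proves the first claim. By (b) and (c), $\mathbb E[Z|q]$ equals $\alpha^\top\mu\,m_U+u(|\mu|^2-d)r^\top q$ plus a linear function. The second term has norm $O(\sqrt d\,|u|\rho)$.

(e) Since $\mathbb E[Z_p(0,B')|q]=0$, the inner product equals
$$\tfrac1n\mathbb E\big[(p^\top\xi_1)^2(m_X+g_1^\top B_Xq)\,g_1^\top PB'q\big].$$
The vector $Pg_1$ is independent of $(q,e^\top g_1)$, and $p^\top\xi_1$ is a function of the latter. The expression is therefore $\frac1n\mathbb E[((\alpha^\top\mu)^2+|\beta|^2)\,q^\top B_X^\top B'q]$, which has the stated value. It follows that $Z_p(X)-Z_p(0,PB_X)$ is orthogonal to $Z_p(0,PB_X)$. Both bounds now follow from $I\preceq D_\alpha\preceq3I$. ∎

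**Lemma A.3 (Trajectories converge).** *If $Z_p(U)=0$, then $p=0$ or $U=0$. There is $\delta=\delta(n,d,\Lambda)>0$ such that $\|\hat y\|\ge\delta\,|(\tilde p,u)|\,|(\tilde U,\tilde r)|$. Every trajectory converges to a critical point.*

*Proof.* If $Z_p(U)$ or $\hat y$ vanishes almost surely, it is the zero polynomial. Setting $g_1=\dots=g_n$ turns it into a product of two polynomials, one of which must vanish. This proves the first claim. It also shows that $\hat y=0$ forces $(p,u)=0$ or $(U,r)=0$. The second claim then follows from bilinearity of (2) and compactness of the unit spheres.

By the rescaling symmetry, $|(\tilde p,u)|^2-|(\tilde U,\tilde r)|^2$ is constant along the flow. The product of the two norms is bounded because $L$ does not increase. So every trajectory is bounded. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). ∎

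### A.2 Proof of Theorem 3.1

**Part 1: the minimizers.** By (7), the normal equations of $F$ are
$$\begin{aligned}c_1A_1+\tfrac\theta2(RB_1+B_1^\top R)&=I,&(\theta\Lambda+\eta_1I)B_1&=R\big((1-\theta\bar m)I-2\theta A_1\big),\\ c_2A_2+\theta RB_2&=R,&(\theta\Lambda+\eta_2I)B_2&=\Lambda-\theta RA_2.\end{aligned}$$
The second row gives $A_2^*$ and $B_2^*$. In the first row we look for functions of $\Lambda$. Eliminating $B_1$ gives
$$(c_1I-2\theta H)A_1=I-H+\theta\bar mH.$$
The matrix on the left is invertible because $c_1\ge5>2\theta$ and $0\preceq H\preceq I$. Solving for $A_1$ and taking traces gives $\bar m_*$. Its denominator is nonzero, since otherwise $A_1=\theta SH$ would give a nonzero solution of the homogeneous system, contradicting strict convexity. Thus $M_*$ is the unique minimizer of $F$.

By (3), $L=L_*$ exactly when $M=M_*$ and $Z=0$. The stated weights satisfy both conditions. Conversely, let $d\ge2$ and $n<\infty$, and suppose both conditions hold. Lemma A.2(a) gives $ur=0$, and hence $Z_p(U)=0$. Since $B_2^*$ has rank $d\ge2$, we have $M_*\ne pr^\top$, so $uU\ne0$. Therefore $r=0$, and $p=0$ by Lemma A.3.

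**Part 2: convergence.** The loss is invariant under $(\tilde p,\tilde r)\mapsto-(\tilde p,\tilde r)$, so the subspace $\tilde p=\tilde r=0$ is invariant under the flow. On it,
$$L=L(0)-u\langle\ell,\tilde U\rangle+\tfrac12u^2\langle\tilde U,Q\tilde U\rangle,$$
where $Q$ is a positive definite operator and
$$\ell=\mathbb E\Big[(x_1^\top x_0)\tbinom\mu{x_1}\tbinom\mu{x_0}^{\!\top}\Big]=\begin{pmatrix}(d+2)I&(d+2)I+\Lambda\\(d+2)I+\Lambda&(d+2)I+2\Lambda+\Lambda^2\end{pmatrix}.$$
Each block of $\ell$ is positive definite, so $\langle\ell,\tilde U(0)\rangle>0$. In an orthonormal eigenbasis of $Q$ with suitable signs, some coordinate $j$ therefore has $\ell_j>0$ and $\tilde U_j(0)>0$. Let $Q_j$ be its eigenvalue.

The identity $u^2=|\tilde U|^2$ is conserved. The origin is an equilibrium and cannot be reached in finite time, so $u=|\tilde U|>0$ at all times. Since $u\tilde U$ stays bounded, $u\le\bar u$ for some $\bar u$. The derivative
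$$\dot{\tilde U}_j=u(\ell_j-uQ_j\tilde U_j)$$
is positive whenever $\tilde U_j<\ell_j/(\bar uQ_j)$. Hence
$$u\ge\tilde U_j\ge\min\{\tilde U_j(0),\ \ell_j/(\bar uQ_j)\}>0.$$
It follows that $|\nabla L|^2\ge2u^2\lambda_{\min}(Q)(L-L_*)\ge b(L-L_*)$ for some $b>0$. Thus $L-L_*$ decays exponentially. The same inequality gives
$$|\dot W|\le-\frac2{\sqrt b}\,\frac d{dt}\sqrt{L-L_*}, \tag{8}$$
so $W$ converges exponentially too. The limit satisfies $u\tilde U=\tilde M_*$ and $u=|\tilde U|$. ∎

### A.3 Proof of Proposition 4.4

Fix a second-order critical point that is not a global minimizer. We assume $n\ge d\ge3$ throughout. Hidden constants do not depend on how large we later require $d$ and $n/d$ to be.

**Step 1: consequences of criticality.** Differentiating (3) in $U$ gives
$$u\,\mathcal G(X)=-\langle Z,Z_p(X)\rangle\qquad\text{for all }X. \tag{9}$$
Scaling $U$, $u$ and $r$ separately gives
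$$\mathcal G(uU)=-\langle Z,Z_0\rangle,\qquad\mathcal G(uU)=-\langle Z,Z_1\rangle,\qquad\mathcal G(pr^\top)=-\langle Z,Z_1\rangle.$$
Therefore
$$\|Z_0\|=\|Z_1\|,\qquad\mathcal G(pr^\top)=-\tfrac12\|Z\|^2. \tag{10}$$

Suppose $p=0$. Then $Z=0$ by (10). If $u\neq0$, (9) gives $\mathcal G=0$, so the point is a global minimizer. If $u=0$, then $M=0$ and $\mathcal G\ne0$. In that case perturb $(u,U)$ by $\epsilon(1,X)$. The coefficient of $\epsilon^2$ in $L$ is $\mathcal G(X)$ plus a term independent of $X$, and it is negative for a suitable $X$. Both cases contradict our assumption. So $p\ne0$, and we rescale to $|p|=1$.

Next we claim that
$$|\mathcal G(X)|\le2\|s\,r^\top q\|\,\|Z_p(X)\|\lesssim d\rho\,\|Z_p(X)\|\qquad\text{for all }X. \tag{11}$$
For $u\ne0$ this follows from (9) and $\|Z\|\le2\|Z_1\|$. For $u=0$, (10) and Lemma A.3 give $U=0$. The Hessian in the direction $(\delta u,\delta U)=(v,X)$ is then
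$$\mathcal H(v,X)=2v\,\mathcal G(X)+\|Z_p(X)+v\,s\,r^\top q\|^2. \tag{12}$$
Its nonnegativity gives $2|v||\mathcal G(X)|\le(\|Z_p(X)\|+|v|\|s\,r^\top q\|)^2$. Optimizing over $v$ proves (11).

If $r=0$, then (10) gives $U=0$ and $M=0$, while (11) gives $\mathcal G=0$. This is impossible, so $\rho>0$. By (10) and Lemma A.2(a),
$$\|Z\|\asymp\|Z_0\|\asymp|u|d\rho. \tag{13}$$

**Step 2: a priori bounds.** Put $\nu=1/(nu^2)\in(0,\infty]$ and $\omega=\min\{1,\nu\}$. Apply (11) to $X=pr^\top$, for which $\|Z_p(X)\|\lesssim\rho$. With (10) and (13), this gives $u^2d^2\rho^2\lesssim d\rho^2$. Hence
$$u^2\lesssim1/d,\qquad\nu\gtrsim d/n. \tag{14}$$
Since $PB=uPB_U$, Lemma A.2(e) gives
$$\nu|PB|^2\lesssim\|Z\|^2\ \text{ if }u\ne0,\qquad PB=0\ \text{ if }u=0. \tag{15}$$

For fixed $(p,u)$ the loss is convex in $(U,r)$, so our point minimizes it over $(U,r)$. If $\nu\ge1$, compare with $(U,r)=0$, which has loss $O(d)$. If $\nu<1$, compare with $r=0$ and $U=(0,PR^{-1}J)/u$. That point has $K=-Ree^\top R^{-1}J$, so its loss is $O(1+d^2/n+d\nu)$ by Lemmas A.1 and A.2(e). Using (6) and (14), we conclude that
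$$|K|^2+d\|m^\circ\|^2+\|Z\|^2\le2L\lesssim1+d\omega. \tag{16}$$

We next show $|\bar m|\lesssim1$. If $d\omega\le1$, this follows from $\bar m^2\le d|A_1|^2\le d\|m^\circ\|^2$. Otherwise (15) and (16) give $|PB|\lesssim\sqrt d$. The right side of
$$\bar m\,PR^{-1}(I,0)=PR^{-1}\big(K+J-N^\circ(m)\big)-PB$$
then has norm $O(\sqrt d)$, while $|PR^{-1}|\gtrsim\sqrt d$. So $|\bar m|\lesssim1$ in both cases.

The definitions give the identities
$$RB=K+J-N(m),\qquad G-RK=\tfrac1n\big(\Lambda B+RN(m)\big)+BD,$$
$$\bar\gamma:=\mathbb E\gamma=\operatorname{tr}K_1+(2+\tfrac\tau n)\bar m+\tfrac1n\operatorname{tr}(RB_1).$$
From them we obtain
$$\|m\|\lesssim1,\qquad|B|+|G|\lesssim\sqrt d,\qquad|G-RK|\lesssim d^{3/2}/n,\qquad\bar\gamma=\operatorname{tr}K_1+O(1). \tag{17}$$
Finally, Lemma A.2(c) gives $u\beta^\top B_Uq=u\,\mathbb E[Z_0|q]-\alpha^\top\mu\,(m-f)$. By (13), (14) and (16), $|u|\|Z_0\|\lesssim1$. Therefore
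$$|uB_U^\top\beta|\lesssim1+|\alpha|\rho. \tag{18}$$

**Step 3: the gain from $\beta$.** We show that, for some $c=c(\kappa)>0$,
$$\beta^\top Gr\ge c|\beta|^2\rho^2-O\big(\rho+|\alpha|\rho^2+\rho^2/\sqrt d\big). \tag{19}$$
Let $h=G^\top e$, and suppose first that $u\ne0$. Apply (9) to $X=(0,B')$ with $B'=PB'$. The variable $Z_p(X)$ does not depend on $w$ and has mean zero given $q$. Lemma A.2(b),(e) therefore give
$$PG=-\nu PBD_\alpha+\Xi,\qquad|\Xi|\lesssim\rho\sqrt d/n. \tag{20}$$
Substituting $G=eh^\top+PG$ into (7) yields
$$\theta\Lambda B+BD+\nu PBD_\alpha=eh^\top+Y,\qquad Y=RJ-\theta RN(m)+\Xi.$$
Here $|Y|_{\rm op}\lesssim1+\rho/\sqrt d$.

The matrices $D$ and $D_\alpha$ commute and have at most three joint eigenspaces. Let $\Pi_j$ project onto one of them, with respective eigenvalues $a_j$ and $b_j$. Set $S_j=\theta\Lambda+a_jI+\nu b_jP$. Then $B\Pi_j=S_j^{-1}(eh^\top+Y)\Pi_j$, so
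$$\Pi_jB^\top e=\chi_j\Pi_jh+\Pi_jY^\top S_j^{-1}e,\qquad\chi_j=e^\top S_j^{-1}e.$$
We have $|S_j^{-1}|_{\rm op}\le\kappa$. Since $Pe=0$, we also have $\chi_j\ge1/(e^\top S_je)\gtrsim1$, uniformly in $\nu$. With $\Gamma=\sum_j\chi_j^{-1}\Pi_j$, this proves
$$h=\Gamma B^\top e+O(1+\rho/\sqrt d),\qquad\Gamma\text{ symmetric with all eigenvalues}\asymp1. \tag{21}$$
If $u=0$, then $B=ee^\top B$, and (7) gives (21) directly with $\Gamma=\theta(e^\top\Lambda e)I+D$.

Now $\beta^\top Gr=|\beta|h^\top r$ and $|\beta|B^\top e=uB_U^\top\beta+|\beta|^2r$. So (18) and (21) imply (19).

**Step 4: the gain from $\alpha$.** Since $m=f+um_U$, (7) gives
$$\langle\gamma,f\rangle=\bar\gamma\bar f+\langle\theta RB-J,N^\circ(f)\rangle+\langle\mathsf c f,f^\circ\rangle+u\,\alpha^\top N^\circ(m_U)\operatorname{diag}(c_1I,c_2I)\,r.$$
We have $|\theta RB-J|_{\rm op}\lesssim1+|K|$. By (4), the first two terms are therefore $O\big((1+|K|+|\bar\gamma|)|\alpha|\rho\big)$, and the third is at least $d|\alpha|^2\rho^2$.

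For the fourth term the numerical constant matters. By Lemma A.2(a) and the arithmetic-geometric mean inequality,
$$|u|d\rho\,\|\mathbb E_wZ\|\le\frac{\|Z\|^2}{2\sqrt2}.$$
Lemma A.2(d) and $c_1=d+O(1)$ then bound the absolute value of the fourth term by
$$c_1|u|\rho\Big(\|\mathbb E_wZ\|+O(\sqrt d\,|u|\rho)\Big)\le\Big(\frac1{2\sqrt2}+O(d^{-1/2})\Big)\|Z\|^2\le0.4\,\|Z\|^2$$
when $d$ is large.

By (10), $\frac12\|Z\|^2+\beta^\top Gr+\langle\gamma,f\rangle=0$. Put
$$\Phi=\|Z\|^2+\rho^2+d|\alpha|^2\rho^2.$$
Since $0.4<\frac12$ and $|\alpha|^2+|\beta|^2=1$, the bounds above and (19) give
$$\Phi\lesssim\rho+|\alpha|\rho^2+\rho^2/\sqrt d+(|K|+|\bar\gamma|)\sqrt{\Phi/d}.$$
The second and third terms are each at most $\Phi/\sqrt d$, so they can be absorbed for large $d$. Young's inequality and (16) now give
$$\Phi\lesssim\rho+\frac{1+\bar\gamma^2}d+\omega. \tag{22}$$

**Step 5: $\rho$ is bounded.** By (16) and (17), $|\bar\gamma|\lesssim d$. Then (22) gives $\Phi\lesssim d$, and so $|\alpha|\rho\lesssim1$. If $|\alpha|^2\ge\frac12$, this already shows $\rho\lesssim1$.

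Otherwise take
$$X=\big(|\mu|^2/d,\ -\beta\alpha_0^\top/|\beta|^2\big).$$
Then $|B_X|\le1$ and $\mathbb E[Z_p(X)|q]=\alpha^\top\mu\,(|\mu|^2/d-1)$. By Lemma A.2(c),
$$\|Z_p(X)\|\lesssim|\alpha|/\sqrt d+1/\sqrt n.$$
Moreover, $\mathcal G(X)=(1+2/d)\bar\gamma+\langle G,B_X\rangle$. So (11), (17) and $|\alpha|\rho\lesssim1$ give
$$|\bar\gamma|\lesssim\sqrt d+d\rho/\sqrt n.$$
Substituting in (22) yields $\rho^2\lesssim\rho+1+\rho^2d/n$. When $n/d$ is large enough, $\rho\lesssim1$ follows in this case as well.

**Step 6: $PB$ is large.** Taking $X=(0,PG)$ in (11) and using Lemma A.2(e) gives $|PG|\lesssim d/\sqrt n$. By (7), $\Lambda$ differs from
$$P(\theta\Lambda+\eta_2I)PB_2-PG_2+\theta PRA_2$$
by a matrix of rank at most two. The Frobenius distance from $\Lambda$ to such matrices is at least $\sqrt{d-2}/\kappa$. Hence
$$\sqrt d\lesssim|PB|+d/\sqrt n+1.$$
For large $d$ and $n/d$, we get $|PB|\gtrsim\sqrt d$. By (15), $u\ne0$. Combining (13), (15) and Step 5,
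$$d\nu\lesssim\|Z\|^2\lesssim u^2d^2=\frac{d^2}{n\nu},\qquad\text{and so}\qquad\nu\lesssim\sqrt{d/n}. \tag{23}$$

**Step 7: comparing cost and gain.** Write $K=R^{-1}eh^\top+K'$. By (14), (17) and (20), $|K'|\lesssim\nu\sqrt d$. The first summand has rank at most one and norm at most $|K|+|K'|$. Therefore
$$|\bar\gamma|\lesssim1+|K|+\sqrt d\,|K'|\lesssim1+d\nu.$$
Now (22) gives $\|Z\|^2\lesssim\rho+1/d+d\nu(1/d+\nu)$. By (23), the last term is $O(1/d+\sqrt{d/n})\|Z\|^2$ and can be absorbed. We obtain
$$\|Z\|^2\lesssim\rho+1/d. \tag{24}$$
In the other direction, (13), (14) and (23) give
$$\|Z\|^2\gtrsim d\nu\gtrsim\frac{d^3}n\cdot\frac1d,\qquad\|Z\|^2\gtrsim\sqrt{d\nu}\,|u|d\rho=\sqrt{\frac{d^3}n}\,\rho.$$
Comparison with (24) shows $\min\{d^3/n,\sqrt{d^3/n}\}\lesssim1$, that is, $n\gtrsim d^3$. Finally, $d\nu\lesssim\|Z\|^2\lesssim1$, so $L\lesssim1$ by (16). ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.3

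*Proof of Theorem 4.1.* We use Theorem 2 of Lee et al. (2019). It states that if a $C^1$ map of $\mathbb R^k$ has invertible differential everywhere, then the points whose iterates converge to an unstable fixed point form a null set. A fixed point is unstable if the differential there has an eigenvalue of modulus greater than one.

By Lemma A.3, the time-one map of the flow is defined everywhere. It is smooth with invertible differential, and at a critical point its differential is $\exp(-\nabla^2L)$. Thus almost every trajectory converges to a second-order critical point. Proposition 4.4 gives both conclusions except for the rate.

Let $W_\infty$ be a global minimizer. By Theorem 3.1 it has $p=r=0$ and $uU=M_*\ne0$. With $u$ held fixed, the Hessian at $W_\infty$ is
$$u^2\nabla^2F[\delta U,\delta U]+\|Z_{\delta p}(U)+u\,s\,\delta r^\top q\|^2.$$
This form is positive definite by Lemmas A.1, A.2(a) and A.3. Hence, near $W_\infty$, the loss is uniformly strongly convex on each slice of constant $u$. Each nearby slice contains the nearby global minimizer $(p,U,r)=(0,M_*/u,0)$. It follows that $|\nabla L|^2\ge b(L-L_*)$ near $W_\infty$ for some $b>0$. Exponential convergence follows as in (8). ∎

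*Proof of Corollary 4.3.* Taking $M=(0,R^{-1}J)$ in Lemma A.1 gives $L_*\lesssim d^2/n$. Together with Theorem 4.1, this proves the first claim.

A layer without descriptors has $\xi_i^\top Mq=x_i^\top Vx_0$ for some matrix $V$. Then $A_2=VR$ and $B_2=RA_2$, so $K_2=(I+\Lambda)A_2-R$. By (6),
$$\sqrt{d/\kappa}\le|R|\le|K_2|+(1+\kappa)|A_2|\lesssim\sqrt L.\qquad∎$$

### A.5 Proof of Theorem 4.2

In each case we find an open set $\Omega\subset\{p\ne0\}$ and a level $L_2$ such that $L\ge L_2$ on $\partial\Omega$, while $\Omega\cap\{L<L_2\}$ is nonempty. A trajectory starting in this open set stays in it. Its limit exists by Lemma A.3 and has loss below $L_2$, so the limit also lies in $\Omega$. By Theorem 3.1, it is not a global minimizer.

#### A.5.1 Long prompts

Let $\Omega=\{|\beta|>d|u|\}$.

**The barrier.** Suppose $|\beta|=d|u|$, and write $L=\delta^2$. Since $K_2=RB_2-R+A_2$, (6) gives $|B_2-I|\lesssim\delta$. If $u=0$, then $B=0$, and so $\delta\gtrsim1$.

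Otherwise rescale to $|\beta|=1$ and $|u|=1/d$. Lemma A.2(a) gives $\rho\lesssim\delta$, and Lemma A.2(d) gives $|(A_U)_2^\top\alpha|\lesssim\delta$. The vector
$$\mathbb E[Zg_0]=(A_U)_2^\top\alpha+(B_U)_2^\top\beta+u(d+\tau)r_2$$
has norm at most $\|Z\|\lesssim\delta$. Hence $|(B_U)_2^\top\beta|\lesssim\delta$, and
$$|B_2^\top\beta|=|u(B_U)_2^\top\beta+r_2|\lesssim\delta.$$
On the other hand, $|B_2^\top\beta|\ge1-O(\delta)$. So $\delta\gtrsim1$ again. Thus $L\ge L_2$ on $\partial\Omega$ for a constant $L_2=L_2(\kappa)>0$.

**A point behind the barrier.** For any unit vector $e$, take
$$p=(0,e),\qquad u=(nd)^{-1/4},\qquad U=(0,PR^{-1}J)/u,\qquad r=J^\top R^{-1}e.$$
Then $M=(0,R^{-1}J)$ and $K=0$. For $n\ge d^3$, Lemmas A.1 and A.2(a),(e) give
$$L\lesssim\frac{d^2}n+\frac d{nu^2}+u^2d^2\lesssim\sqrt{d^3/n}.$$
Also $d|u|=(d^3/n)^{1/4}$. When $n/d^3$ is large enough, this point lies in $\Omega\cap\{L<L_2\}$. ∎

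#### A.5.2 Short prompts

Let $L_1=\min\{F(pr^\top):|p|=1,\ r\in\mathbb R^{2d}\}$, which is attained by Lemma A.3. We first show that the form $\mathcal H$ in (12) is positive definite at every minimizing pair $(p,r)$. It suffices to prove this eventually along an arbitrary sequence of problems and minimizing pairs with $n\to\infty$, $n/d\to0$ and $\lambda:=\tau/d\in[2,\kappa]$.

**Step 1: locate the minimizers.** Put $a=1+\lambda/n$. By (4) and (5),
$$2F(pr^\top)=|J|^2-\frac d{3a}+da\big(|\alpha|^2\rho^2-\bar f^2\big)+3da\Big(\bar f-\frac1{3a}\Big)^2+\eta_2|\beta|^2\rho^2+O(1+\rho^2).$$
The three nonconstant terms before the remainder are nonnegative. They all vanish when $\beta=0$ and $r=\alpha_0/(3a)$. At a minimizer, each is therefore $O(1+\rho^2)$. Since $\eta_2\ge d/n$, this gives $\rho^2\lesssim1+(n/d)(1+\rho^2)$, and hence $\rho\lesssim1$.

Put $\varepsilon=d^{-1/2}+n^{-1}$. The same bounds now give
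$$\bar f=\tfrac13+O(\varepsilon),\qquad|\alpha|\asymp\rho\asymp1,\qquad r=\frac{\alpha_0}{3|\alpha|^2}+O(\varepsilon).$$
By the rescaling symmetry, $(p,r)$ is also an unconstrained minimizer. Stationarity in $\beta$ says $Gr=0$, that is,
$$\big(\theta\rho^2\Lambda+(r^\top Dr)I\big)\beta=R\big(Jr-\theta N(f)r\big).$$
Both $Jr$ and $N(f)r=\rho^2\alpha+2\bar fr_1$ equal $\alpha/(3|\alpha|^2)+O(\varepsilon)$. Since $r^\top Dr\gtrsim d/n$, we get
$$|\beta|\lesssim\varepsilon n/d\lesssim d^{-1/2}=o(n^{-1/2}).$$
In particular, $|\alpha|\to1$ and $\rho\to\frac13$.

**Step 2: expand the Hessian.** Let $\zeta=\alpha^\top\mu/|\alpha|$. Since $\|\mu^\top Jq-d\|\lesssim\sqrt d$, (7) at $M=pr^\top$ gives
$$\|\gamma-d(\zeta^2/3-1)\|=o(d),\qquad|G|\lesssim\sqrt d.$$
For a direction $(u,U)$, put
$$v=ud,\qquad m_+=m_U+\tfrac{1+\lambda}3v,\qquad\mathcal N^2=v^2+\|m_U\|^2+|B_U|^2/n.$$
All error terms below are uniform in the direction. Because $|u\langle G,B_U\rangle|\lesssim\sqrt{n/d}\,\mathcal N^2$ and $\mathbb E[\zeta^2/3-1]=-\frac23$,
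$$2u\,\mathcal G(U)=2v\langle\zeta^2/3-1,m_+\rangle+\tfrac{4(1+\lambda)}9v^2+o(\mathcal N^2).$$
Let $Z=Z_p(U)+u\,s\,r^\top q$ and $\bar g=\frac1n\sum_{i\ge1}g_i$. Lemma A.2(b),(c) and $|\beta|\sqrt n\to0$ give, in $L^2$,
$$\mathbb E[Z|q]=\zeta m_++o(\mathcal N),\qquad\mathbb E_wZ-\mathbb E[Z|q]=\zeta\,\bar g^\top B_Uq+o(\mathcal N).$$
The two left sides are orthogonal, and $\|\zeta\,\bar g^\top B_Uq\|^2\ge|B_U|^2/n$. Adding the term $2v^2\rho^2$ from Lemma A.2(a), we obtain
$$\mathcal H(u,U)\ge\|\zeta m_+\|^2+2v\langle\zeta^2/3-1,m_+\rangle+\frac{6+4\lambda}9v^2+\frac{|B_U|^2}n-o(\mathcal N^2). \tag{25}$$

**Step 3: positivity.** Write $z=\|\zeta m_+\|$ and $\mathbb E[m_+|\zeta]=a_0+a_1\zeta^2$. Then
$$\langle\zeta^2/3-1,m_+\rangle=-\tfrac23a_0,\qquad z^2\ge a_0^2+6a_0a_1+15a_1^2\ge\tfrac25a_0^2.$$
Since $\lambda\ge2$, the first three terms of (25) sum to at least
$$z^2-\tfrac{2\sqrt{10}}3|v|z+\tfrac{14}9v^2\gtrsim z^2+v^2.$$
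Lemma A.2(d) gives $\|m_U^\circ\|\le z$. Consequently $|\mathbb Em_+|\le z+\|\zeta m_U^\circ\|\lesssim z$, and so $\|m_U\|\lesssim z+|v|$. Thus $\mathcal H(u,U)\gtrsim\mathcal N^2$ eventually. This proves positive definiteness whenever $C'\le n\le d/C'$, for a suitable $C'=C'(\kappa)$.

**Step 4: the barrier.** Fix such $n,d,\Lambda$. We claim there is $u_0>0$ such that $L>L_1$ whenever $|p|=1$ and $0<|u|\le u_0$.

Suppose not. Then there are points with $|p_k|=1$, $0\ne u_k\to0$ and loss at most $L_1$. They are bounded by Lemma A.3, so we may assume they converge. By (3), the limit of $(p_k,r_k)$ is a minimizing pair. Let $\mathcal H_k$ be the form (12) with $(p,r)=(p_k,r_k)$ and with $\mathcal G$ taken at $p_kr_k^\top$. By continuity, $\mathcal H_k$ is positive definite for large $k$. Convexity of $F$ then gives
$$L(p_k,u_k,U_k,r_k)\ge F(p_kr_k^\top)+\tfrac12\mathcal H_k(u_k,U_k)>L_1,$$
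a contradiction.

Let $L_2$ be the minimum of $L$ on $\{|p|=1,\ |u|=u_0\}$. It is attained by Lemma A.3, so $L_2>L_1$. Taking $(U,r)=0$ shows $L_2\le L(0)$. Set $\Omega=\{|u|<u_0|p|\}$. On $\partial\Omega$ we have $L\ge L_2$: this follows by rescaling if $p\ne0$, and from $L=L(0)$ if $(p,u)=0$. A minimizing pair $(p,r)$ with $u=0$ and $U=0$ lies in $\Omega$ and has loss $L_1<L_2$. ∎
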